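# A Subcubic Incremental Parser for Stochastic Context-Free Grammars with Bounded Total Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to prune the probabilistic Earley parser so that it processes $l$ words in $\tilde O(l^{5/2})$ arithmetic operations, instead of $O(l^3)$, while losing almost none of the grammar's predictive power. The parser is randomized. It accepts any proper stochastic context-free grammar without null or unit productions whose left-corner series converges. For any $0<\delta\le1$:

a) it outputs a normalized next-word distribution after each word, spending $\tilde O(i^{3/2}/\sqrt\delta)$ operations on the $i$th word;

b) on every fixed string, however long, its expected *total* log-loss exceeds that of the grammar by at most $\delta$;

c) on a string drawn from the grammar, all prefix probabilities have relative error $O(\eta)$, except with probability $\delta/\eta^2$, for any $0<\eta\le1$;

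d) on such a string, if the grammar is consistent, it samples a parse within average total variation distance $O(\sqrt\delta)$ of the posterior.

Guarantee (b) is one-sided: the parser may overestimate the probability of an unlikely string. Under the planted orthogonal vectors conjecture, no algorithm achieves (b) with an exponent below 2.

## 1 Introduction

A stochastic context-free grammar (SCFG) can serve as a left-to-right language model once we can compute its prefix probabilities. Jelinek & Lafferty (1991) showed how to do this in Chomsky normal form (CNF), and Stolcke (1994) did so for general rules by extending the parser of Earley (1970). These computations are used in speech decoding, in models of human sentence processing (Hale 2001), and in parsing whole discourses as single strings (Luong *et al.* 2013).

Their cost is quadratic per word and cubic in total. Later work has improved the dependence on the grammar (Nowak & Cotterell 2023; Opedal *et al.* 2023), but these exponents have remained. The method of Valiant (1975) is faster, but needs the input in advance.

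The usual remedy is pruning. Stolcke (1994: Section 6.2) suggested that the forward probabilities of an Earley parser should be especially well suited to it, since they reflect the whole prefix. He left the matter for empirical study. The suggestion raises three questions.

1. Can pruning lower the exponent of the running time, however ambiguous the grammar is?
2. Can the resulting loss be bounded on every input, including one whose end confirms an analysis that looked hopeless earlier?
3. Can that loss be kept from growing with the length of the input?

One algorithm answers all three positively. Let $P(x)$ be the prefix or sentence probability of $x$ under the grammar, and let $Q(x)$ be the product of the pruned parser's next-word probabilities. The parser's *regret* on $x$ is its excess log-loss, $\ln(P(x)/Q(x))$. For the grammars specified in the abstract we prove that

$$E\left[\frac{P(x)}{Q(x)}\right]\le e^{\delta}\qquad\text{for every fixed }x\text{ with }P(x)>0 ,$$

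where the expectation is over the parser's own random choices. The expected regret is therefore at most $\delta$ for the entire string. The parser takes $\tilde O(l^{5/2}/\sqrt\delta)$ arithmetic operations, and this leading term is at most linear in the size of the grammar. It does not need to know $l$, and it does not use fast matrix multiplication. We know of no earlier incremental algorithm with an exponent below 3 whose regret is bounded independently of the length.

The parser prunes *completion steps* and keeps all states. Almost all of the cubic work goes into completions that join two long substrings, yet any one derivation contains few of these. We sample them according to their forward probabilities and add one to every count. With this smoothing, sampling does no more harm than charging each derivation a small fee for every such completion it uses.

## 2 Overview

Section 3 restates the exact parser and isolates a conservation law. Section 4 defines the pruned parser and proves the main result, Theorem 1. Section 5 derives two-sided accuracy and parse sampling for strings generated by the grammar. Section 6 gives a conditional lower bound, proved in Appendix A, and discusses earlier work. Sections 3.2, 4.1 and 4.2 suffice for a description of the algorithm.

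**Notation.** The input is $x=x_0\ldots x_{l-1}$. We use $X,Y$ for nonterminals, $S$ for the start symbol, $a,b$ for terminals, $\mu$ for a string of either kind of symbol, and $\epsilon$ for the empty string. The marker $\dashv$ denotes the end of a sentence. The notation $\tilde O$ hides logarithmic factors. Arithmetic operations and comparisons on reals, and draws of a uniform random real, have unit cost.

## 3 Probabilistic Earley Parsing

### 3.1 Grammars

The left-corner matrix of a SCFG $G$ is $P_L(X,Y)=\sum_\mu P(X\to Y\mu)$.

**Definition 1** A SCFG is *admissible* if

a) it is proper, i.e., the rule probabilities of each nonterminal sum to one;

b) it has no null productions $X\to\epsilon$ and no unit productions $X\to Y$;

c) the series $R_L=I+P_L+P_L^2+\cdots$ converges.

Condition (c) holds for every proper, consistent grammar without useless nonterminals (Stolcke 1994: Appendix A). Null and unit productions can be removed by standard preprocessing (Opedal *et al.* 2023). This may enlarge the grammar, and our bounds refer to the result. From now on $G$ is admissible and $R_L$ has been precomputed.

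A random left-most derivation emits either a sentence or an infinite sequence of words. We write $P(x)$ for the probability that its output begins with $x$, and $P(x{\dashv})$ for the probability that the output is exactly $x$. The grammar is *consistent* if the output is finite with probability one. We need consistency only in Section 5.2.

Let $n$ be the number of nonterminals and $|G|$ the total length of all right-hand sides. Let $d$ be the number of pairs $(X,\mu)$ in which $\mu$ is a proper, possibly empty, suffix of a right-hand side of $X$. Then $n\le d\le|G|$, and $d\le n^2+n$ in CNF.

### 3.2 States and transitions

We merge Earley states that differ only to the left of the dot. A *state* in set $i$ is a triple $(k,X,\mu)$ with $k\le i$. It says that an expansion of $X$ began at position $k$, has produced $x_k\ldots x_{i-1}$, and has $\mu$ left to produce. The state is *complete* if $\mu=\epsilon$.

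Each state has an inner probability $\gamma_i(k,X,\mu)$ and a forward probability

$$\alpha_i(k,X,\mu)=c_k(X)\,\gamma_i(k,X,\mu),$$

where $c_k(X)$ is the total weight with which $X$ is predicted at $k$. Set 0 is built by prediction. Each later set is built by scanning, completion and prediction, in that order. States that are never assigned a value have value zero.

*Scanning.* For all $k<i$,
$$\gamma_i(k,X,\mu)=\gamma_{i-1}(k,X,x_{i-1}\mu).$$

*Completion.* For $j=i-1,\ldots,0$, and all $k\le j$, $X$, $Y$, $\mu$,
$$\gamma_i(k,X,\mu)\mathrel{+}=\gamma_j(k,X,Y\mu)\,\gamma_i(j,Y,\epsilon).$$

Each such addition is one *completion*, with *middle index* $j$. Its *weight* is the forward probability it adds,
$$\alpha_j(k,X,Y\mu)\,\gamma_i(j,Y,\epsilon).$$
If $k=j$ then $\mu\neq\epsilon$, because there are no unit productions. So $\gamma_i(j,Y,\epsilon)$ is final before it is used.

*Prediction.* Let $f_0$ be the indicator row vector of $S$, and for $i\ge1$ let
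$$f_i(Y)=\sum_{k<i}\sum_{X,\mu}\alpha_i(k,X,Y\mu).$$
Set $c_i=f_iR_L$, and set $\gamma_i(i,X,\mu)=P(X\to\mu)$ for every production.

Let $T_i$ be the total forward probability in set $i$ just after scanning, with $T_0=1$. Let $e_i$ be the final value of $\gamma_i(0,S,\epsilon)$, so that $e_0=0$.

**Lemma 1** (Stolcke 1994: Lemmas 2 and 3) In the exact parser, $T_l=P(x)$ and $e_l=P(x{\dashv})$.

Stolcke identifies $T_l$ with the total probability of the partial left-most derivations that have just emitted $x$. That is our definition of $P(x)$. He uses consistency only to rewrite it as a sum over sentences.

### 3.3 Conservation of forward probability

Since $c_j=f_j+c_jP_L$, prediction guarantees that

$$c_j(Y)=[\,j=0,\ Y=S\,]+\sum_{k\le j}\sum_{X,\mu}\alpha_j(k,X,Y\mu),\tag{1}$$

where the bracket is 1 if its condition holds and 0 otherwise. This identity does not require the completions to have been computed correctly. Neither does the next lemma, in which $T_{i+1}(a)$ is the value of $T_{i+1}$ if the next word is $a$.

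**Lemma 2** Suppose scanning and prediction are performed as above, but completion is replaced in every set by arbitrary non-negative additions to the non-predicted states. Let $\Delta_i$ be the forward probability so added in set $i$, minus the total weight of all completions of set $i$, computed from the final chart values. Then

$$e_i+\sum_aT_{i+1}(a)=T_i+\Delta_i .$$

*Proof.* Let $i\ge1$. Among the states with $k<i$, let $C$ be the total forward probability of the complete ones and $A$ that of the others. By (1), the completions have total weight $C-e_i$. Hence $A+C=T_i+(C-e_i)+\Delta_i$, that is, $e_i+A=T_i+\Delta_i$.

The sum $\sum_aT_{i+1}(a)$ is the forward probability of the states that expect a terminal. Those with $k<i$ contribute $A-f_i\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The predicted states contribute $c_i(I-P_L)\mathbf 1=f_i\mathbf 1$. The total is $A$, as required.

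For $i=0$ there are only predicted states, and both sides equal 1. ∎

## 4 Pruned Earley Parsing

### 4.1 Wide and narrow completions

Fix $0<\delta\le1$. The *epoch* of a position $i\ge1$ is the least $r\ge0$ with $i\le2^r$. Put

$$m_r=\left\lceil\sqrt{2^r(r+1)(r+2)/\delta}\,\right\rceil,\qquad \theta_r=\frac{m_r}{m_r+1}.$$

These values satisfy

$$\sum_{r\ge0}\frac{2^r}{m_r^2}\le\sum_{r\ge0}\frac{\delta}{(r+1)(r+2)}=\delta.\tag{2}$$

Within one state set we write simply $m$ and $\theta$. For $s\ge1$, let $b(s)$ be the largest power of two dividing $s$.

**Definition 2**

a) A completion with indices $k\le j<i$ is *wide* if $j-k\ge m$ and $i-j\ge m$. Otherwise it is *narrow*.

b) For $1\le s<i$, the *group* $(i,s)$ consists of the wide completions of set $i$ with
$$s-b(s)\le k<s\le j<s+b(s).$$

c) The *targets* of this group are the $d\cdot b(s)$ states $t=(k,X,\mu)$ of set $i$ with $s-b(s)\le k<s$. We write $c(t)=c_k(X)$, and call $t$ *live* if $c(t)>0$.

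The condition in (b) says that $s$ is the only multiple of $b(s)$ in the interval $(k,j]$. Exactly one integer in the interval has this property, namely the one divisible by the highest power of two. The groups therefore partition the wide completions.

### 4.2 Sampled completion

Scanning and prediction are unchanged. Completion proceeds in stages $j=i-1,\ldots,0$. Stage $j$ first performs all narrow completions with middle index $j$ exactly. If $j\ge1$, it then applies the following step to group $(i,j)$.

*Completion (sampled).* Let $w$ be the total weight of the group, and $K$ the number of its live targets. If $w=0$, do nothing. Otherwise draw $mK$ completions from the group independently, with probabilities proportional to their weights. Let $N_t$ be the number of draws that lead to target $t$. For every live target,

$$\gamma_i(t)\mathrel{+}=\frac{w}{c(t)}\cdot\frac{N_t+1}{(m+1)K}.\tag{3}$$

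*Rationale.* The step divides the forward probability $w$ among the live targets by Laplace's add-one rule. A target that was never drawn still receives a share, in case later words confirm it.

Group $(i,s)$ reads complete states with start index at least $s$, and writes only to states with start index below $s$. As in the exact parser, each complete state is therefore final before it is used.

Let $Q(x)$ and $Q(x{\dashv})$ be the values of $T_l$ and $e_l$ in the pruned parser.

**Lemma 3** For every fixed sequence of random numbers, $Q(\epsilon)=1$ and
$$Q(x{\dashv})+\sum_aQ(xa)=Q(x)\qquad\text{for all }x.$$

*Proof.* A completion of positive weight has a live target, so $\sum_t(N_t+1)=(m+1)K$ over the live targets. Step (3) thus adds forward probability exactly $w$. Lemma 2 applies with $\Delta_i=0$. ∎

So $Q$ is a normalized language model. Whenever $Q(x)>0$, the parser predicts $a$ with probability $Q(xa)/Q(x)$, and the end of the sentence with probability $Q(x{\dashv})/Q(x)$.

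### 4.3 An example

Suppose $m=9$ and a group has two live targets, which should receive $0.999w$ and $0.001w$. With probability about $0.98$, all 18 draws go to the first target. Plain sampling would then delete the second, as would a beam threshold of one percent. If the rest of the input can be parsed only through the second target, the regret is infinite.

Step (3) assigns $0.95w$ and $0.05w$ in this case. The unlikely analysis survives, and the likely one pays a small fee. Such fees are levied on a great many states, but a derivation pays only for the wide completions that it contains.

### 4.4 Bounding the regret

Fix $x$, let $y$ be either $x$ or $x{\dashv}$, and suppose $P(y)>0$. The *result* of a run is $T_l$ in the first case and $e_l$ in the second.

**Definition 3** To *discount* a group is to perform all of its completions, multiplying each added amount by $\theta$. Number the groups of sets $1,\ldots,l$ as $1,\ldots,H$, in order of processing. Let $Z_h$ be the result when the first $h$ groups are sampled and the rest are discounted.

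Thus $Z_H=Q(y)$, while $Z_0$ is not random. We first compare $Z_0$ with $P(y)$, and then each $Z_h$ with its predecessor.

**Lemma 4** Expand the result of the exact parser as a sum of products, by following the recurrences of Section 3.2. Discounting all groups multiplies each term by at least $e^{-\delta}$. In particular, $Z_0\ge e^{-\delta}P(y)$.

*Proof.* Fix an epoch $r$ and put $\phi(z)=\max(0,z/m_r-1)$. A term of $\gamma_i(k,X,\mu)$ covers the words $x_k\ldots x_{i-1}$. Suppose $z$ of them are among the first $2^r$ words of the input. We claim that the term involves at most $\phi(z)$ wide completions of epoch $r$.

The claim holds for predicted states and is preserved by scanning. A completion joins two adjacent terms, with counts $z_1$ and $z_2$, and we always have $\phi(z_1)+\phi(z_2)\le\phi(z_1+z_2)$. If the completion is itself wide and of epoch $r$, then $z_1,z_2\ge m_r$, so that
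$$\phi(z_1)+\phi(z_2)+1=\phi(z_1+z_2).$$
The claim follows by induction.

A term of the result is a product of entries of $R_L$ and of terms of inner probabilities that cover disjoint substrings. It therefore involves at most $2^r/m_r$ wide completions of epoch $r$. Since $\theta_r\ge e^{-1/m_r}$, its total discount factor is at least $\exp(-\sum_r2^r/m_r^2)$. By (2) this is at least $e^{-\delta}$. ∎

The result is a polynomial of high degree in the chart entries, so errors could in principle reinforce each other. The next lemma shows that the errors of a single group enter linearly.

**Lemma 5** Fix a run up to the point where group $(i,s)$ is to be processed. In place of that group, add an arbitrary amount $v_t\ge0$ to $\gamma_i(t)$ for each target $t$. Continue with all later groups discounted. Then the result has the form

$$\Lambda(v)=\beta_0+\sum_t\beta_tv_t ,$$

where all coefficients are non-negative, and $\beta_t=0$ if $t$ is not live.

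*Proof.* In the continuation, an inner probability with start index $k$ is computed only from inner probabilities with start index at least $k$. Hence $\gamma_{i'}(k,\cdot,\cdot)$ can depend on $v$ only if $k<s$ and $i'\ge i$. Also, $c_k$ can depend on $v$ only if $k\ge i$.

Besides forming sums and multiplying by non-negative constants, the parser forms two kinds of products.

- In $\gamma_j(k,X,Y\mu)\,\gamma_{i'}(j,Y,\epsilon)$, the first factor can depend on $v$ only if $j\ge i$, and the second only if $j<s$.
- In $c_k(X)\,\gamma_{i'}(k,X,\mu)$, the first factor can depend on $v$ only if $k\ge i$, and the second only if $k<s$.

Since $s<i$, at most one factor depends on $v$ in either case. By induction, every quantity is affine in $v$ with non-negative coefficients.

For the last assertion we use Lemma 2. Every other group adds at most its own weight. So $\Delta_i\le\sum_tc(t)v_t$, and $\Delta_{i'}\le0$ for $i'>i$. It follows that
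$$\Lambda(v)\le T_i+\sum_tc(t)v_t .$$
If $c(t)=0$, this bound stays fixed as $v_t\to\infty$, which forces $\beta_t=0$. ∎

The coefficients $\beta_t$ depend on words that the parser has not yet seen. The add-one rule works for all possible coefficients.

**Lemma 6** Condition on the draws in the first $h-1$ groups, and suppose $Z_{h-1}>0$. Then $Z_h>0$ and $E[Z_{h-1}/Z_h]\le1$.

*Proof.* Let $w_t$ be the total weight of the completions of group $h$ that lead to target $t$. Let $v_t$ be the amount they would add to $\gamma_i(t)$ if performed exactly, and let $\hat v_t$ be the amount added by sampling. Then $Z_{h-1}=\Lambda(\theta v)$ and $Z_h=\Lambda(\hat v)$.

We have $w_t=c(t)v_t$. So if $w_t=0$, then $v_t=0$ or, by Lemma 5, $\beta_t=0$. Therefore

$$Z_{h-1}=\beta_0+\sum_{t:\,w_t>0}\beta_t\theta v_t,\qquad Z_h\ge\beta_0+\sum_{t:\,w_t>0}\beta_t\hat v_t .$$

By (3), $\hat v_t>0$ whenever $w_t>0$. Hence $Z_h>0$.

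The numbers $\pi_0=\beta_0/Z_{h-1}$ and $\pi_t=\beta_t\theta v_t/Z_{h-1}$ sum to one. By convexity of $1/z$,

$$\frac{Z_{h-1}}{Z_h}\le\Big(\pi_0+\sum_{t:\,w_t>0}\pi_t\frac{\hat v_t}{\theta v_t}\Big)^{-1}\le\pi_0+\sum_{t:\,w_t>0}\pi_t\frac{\theta v_t}{\hat v_t}.\tag{4}$$

If $w_t>0$, then $N_t$ is binomial with $M=mK$ trials and success probability $p=w_t/w$. From $\binom Mu/(u+1)=\binom{M+1}{u+1}/(M+1)$ we get the known identity (Chao & Strawderman 1972)

$$E\left[\frac1{N_t+1}\right]=\frac{1-(1-p)^{M+1}}{(M+1)p}.$$

By (3), $\theta v_t/\hat v_t=Mp/(N_t+1)$. Its expectation is thus at most $M/(M+1)<1$. Taking expectations in (4) completes the proof. ∎

By Lemma 4, $Z_0>0$. Applying Lemma 6 to one group after another shows that $Z_H>0$ and $E[Z_0/Z_H]\le1$. Using Lemma 4 once more,

$$E\left[\frac{P(y)}{Q(y)}\right]\le e^\delta\,E\left[\frac{Z_0}{Z_H}\right]\le e^\delta.\tag{5}$$

### 4.5 Complexity issues

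At position $i$ we have $m=O(\sqrt{i/\delta}\,\log 2i)$.

**Exact steps.** Scanning, prediction, and reading off $T_{i+1}(a)$ for all $a$ take $O(di+|G|+n^2)$ operations. There are at most $|G|i$ completions with $k=j$. The other narrow completions involve at most $2mi$ pairs $(k,j)$, with at most $d$ completions for each pair.

**Sampled steps.** We must draw from a group without listing it. When set $j$ is finished, we store for each $Y$ the running sums of the values $\alpha_j(k,X,Y\mu)$ with $k<j$, ordered by $k$. This takes $O(dj)$ operations.

Now consider group $(i,s)$ and a pair $(j,Y)$ with $s\le j<s+b(s)$ and $j\le i-m$. The permitted start indices form the interval
$$s-b(s)\le k\le\min(s-1,\ j-m).$$
The total weight belonging to $(j,Y)$ is therefore a difference of two running sums, multiplied by $\gamma_i(j,Y,\epsilon)$. We tabulate these weights, of which there are at most $n\,b(s)$, and their running sums. A draw then takes two binary searches, one for $(j,Y)$ and one for $(k,X,\mu)$.

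The whole group costs $O(m\,d\,b(s)\log 2di)$ operations. For each power of two $b$, at most $i/b$ values $s<i$ have $b(s)=b$. Hence $\sum_{s<i}b(s)\le i(1+\log_2i)$, and all groups of set $i$ together cost $O(mdi\log^22di)$.

### 4.6 Summary

Lemma 3, inequality (5) and the preceding count give the main result.

**Theorem 1** Let $G$ be admissible and $0<\delta\le1$.

a) For every sequence of random numbers, the pruned parser defines a normalized language model $Q$. It processes the $i$th word and produces the next-word distribution in
$$O\big(d\,i^{3/2}\delta^{-1/2}\log^3(2di)+|G|\,i+n^2\big)$$
operations in the worst case.

b) For every prefix or sentence $y$ with $P(y)>0$, chosen independently of the random numbers, $Q(y)>0$ and $E[P(y)/Q(y)]\le e^\delta$.

By Jensen's inequality, the expected regret on $y$ is at most $\delta$. By Markov's inequality, the regret exceeds $\delta+z$ with probability at most $e^{-z}$.

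For constant $\delta$, a CNF grammar needs $\tilde O(n^2l^{5/2})+O(|G|l^2)$ operations in all. The exact algorithm of Nowak & Cotterell (2023) needs $O(n^2l^3+n^3l^2)$. For general rules our leading term is at most $\tilde O(|G|l^{5/2})$, against $O(|G|l^3)$ in Opedal *et al.* (2023). The chart occupies $O(dl^2)$ space, as it does without pruning.

## 5 Extensions

### 5.1 Accuracy on strings generated by the grammar

Theorem 1 limits underestimation. Since $Q$ is normalized, it also limits overestimation on the strings that $G$ is likely to produce.

Draw an output of $G$, independently of the parser's random numbers. Let $y_i$ consist of its first $i$ symbols, counting $\dashv$ as a symbol. After the end marker, $y_i$ stays constant.

**Theorem 2** Let $G$ be admissible and $0<\eta\le1$. With probability at least $1-\delta/\eta^2$,
$$(1-\eta)^2P(y_i)\le Q(y_i)\le(1+\eta)^2P(y_i)\qquad\text{for all }i.$$
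Moreover, the Kullback–Leibler divergences $\mathrm{KL}\big(P(\cdot\mid y_i)\,\|\,Q(\cdot\mid y_i)\big)$ between the next-word distributions, summed over all positions, have expectation at most $\delta$.

*Proof.* Put $\rho_i=Q(y_i)/P(y_i)$. For fixed random numbers, Lemma 3 shows that $\rho_i$ is a non-negative supermartingale with $\rho_0=1$. By concavity, so is $\sqrt{\rho_i}$.

Theorem 1, averaged over $y_i$, gives $E[-\ln\rho_i]\le\delta$. By the chain rule, the left side is the expected sum of the first $i$ divergences. This proves the second assertion. It also gives $E\sqrt{\rho_i}\ge e^{-\delta/2}$, by Jensen's inequality.

Let $\sigma$ be the first position $j\le i$ with $|\sqrt{\rho_j}-1|>\eta$, or $i$ if there is none. Optional stopping gives $E\rho_\sigma\le1$ and $E\sqrt{\rho_\sigma}\ge E\sqrt{\rho_i}$. Hence
$$E(\sqrt{\rho_\sigma}-1)^2\le2-2e^{-\delta/2}\le\delta .$$
By Markov's inequality, a violation occurs by position $i$ with probability at most $\delta/\eta^2$. Now let $i\to\infty$. ∎

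The bound does not depend on the rule probabilities. It is most useful when long outputs are typical, as with a discourse grammar that has a top-level loop. If we condition the input on an event of probability $p$, the failure bound becomes $\delta/(p\eta^2)$. For the rare long sentences of a grammar that usually stops early, one should therefore rely on Theorem 1.

### 5.2 Sampling parses

Let the parser record each amount that scanning or completion contributes to an inner probability. The amount in (3) is recorded as $N_t+1$ equal shares: one for each draw, and one *blank*. These records need space proportional to the running time.

To sample a parse, start at state $(0,S,\epsilon)$ of the last set. Choose one of its contributions with probability proportional to its size, and continue recursively from the predecessor state or states. Predicted states end the recursion and supply the productions. If a blank is chosen, report failure. This pass does not increase the order of the total running time.

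**Theorem 3** Let $G$ be admissible and consistent. For a sentence $x$, consider the total variation distance between the output of this procedure and the posterior distribution over the parses of $x$. Its average over $x$ drawn from $G$ is at most $\delta+\sqrt{\delta/2}$.

Here the output distribution includes the randomness of both passes.

*Proof.* Let $\tau$ be a parse tree of $x$ with probability $P(\tau)>0$. It determines a sequence of predictions, scanning steps and completions. By induction along this sequence, all of its states have positive forward probability in the pruned chart. For predictions this follows from (1), and for wide completions from the added one in (3). The other steps clearly preserve positivity.

Let $\kappa$ be a wide completion of $\tau$. Let $u_\kappa>0$ be its weight in the pruned chart, and $N_\kappa$ the number of times it is drawn. The sum of its shares is the product of its predecessors' inner probabilities, multiplied by
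$$\xi_\kappa=\frac{N_\kappa\,w}{(m+1)K\,u_\kappa}.$$
The probabilities of the choices in the backward pass telescope. Given the chart, the procedure thus returns $\tau$ with probability $Q(\tau)/Q(x{\dashv})$, where
$$Q(\tau)=P(\tau)\prod_\kappa\xi_\kappa .$$
In particular, the values $Q(\tau)$ for the parses of $x$ sum to at most $Q(x{\dashv})$.

Conditional on all earlier groups, $\xi_\kappa$ has expectation $\theta$. The completions of $\tau$ within one state set have disjoint intervals $(k,j]$, so no two belong to the same group. Successive conditioning and Lemma 4 now give $E\,Q(\tau)\ge e^{-\delta}P(\tau)$.

When $x$ is drawn from $G$, the procedure returns $\tau$ with probability
$$A(\tau)=E\left[Q(\tau)\frac{P(x{\dashv})}{Q(x{\dashv})}\right]\ge e^{-\delta}P(\tau)-E\left[Q(\tau)\Big(1-\frac{P(x{\dashv})}{Q(x{\dashv})}\Big)_+\right],$$
where $z_+=\max(z,0)$. A tree determines its sentence, so the average distance in the theorem equals
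$$\sum_\tau\big(P(\tau)-A(\tau)\big)_+\le1-e^{-\delta}+E\sum_x\big(Q(x{\dashv})-P(x{\dashv})\big)_+ .$$
The last sum is at most the total variation distance between $P$ and $Q$. By Theorem 1 and consistency, $E\,\mathrm{KL}(P\|Q)\le\delta$. Pinsker's and Jensen's inequalities bound the expected distance by $\sqrt{\delta/2}$. ∎

## 6 Discussion

### 6.1 Limits on further improvement

One might ask for relative accuracy on every string. That would decide whether $P(x{\dashv})>0$, and so solve context-free recognition. A combinatorial recognizer with an exponent below 3 would imply a breakthrough for combinatorial clique detection (Abboud *et al.* 2015). For on-line recognition, the best bound we know by any method is $l^3/2^{\Omega(\sqrt{\log l})}$ (Dudek & Gawrychowski 2024). Our parser avoids this obstacle because it may give positive probability to ungrammatical strings.

Even the one-sided guarantee appears to need about quadratic time. Appendix A states the conjecture used in the next theorem and gives the proof.

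**Theorem 4** Assume the planted orthogonal vectors conjecture of Kühnemann *et al.* (2025), in the machine model being used. Let $c>0$. No randomized algorithm, given an admissible grammar of constant size and a string $x\in\{0,1\}^l$, computes in time $O(l^{2-c})$ a value $Q(x)\ge0$ such that, for all large $l$,

a) $\sum_{x\in\{0,1\}^l}Q(x)\le1$ for every setting of its random choices, and

b) for every $x$, $Q(x)\ge P(x)/\sqrt l$ with probability at least $9/10$.

The rule probabilities are part of the input here. Our parser satisfies (a) and (b). Under the conjecture, the best exponent for bounded regret therefore lies between $2$ and $5/2$.

### 6.2 Relation to beam pruning and particle filters

Beam methods (Goodman 1997; Roark 2001) discard analyses with low scores, and particle-filter parsers (Levy *et al.* 2008) keep a random sample of analyses. Both can lose every parse of a grammatical string, which the parser described here cannot do in its forward pass. On the other hand, it keeps a quadratic number of states, and smoothing can fill in a chart that would otherwise be sparse. It is meant for long, highly ambiguous inputs.

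Several ingredients are borrowed. Cohen & Lewis (1999) sample the terms of a non-negative matrix product in proportion to their weights. Replacing exact steps by sampled ones, one at a time, is a standard way to analyze particle methods (Del Moral 2004). The binomial identity in Lemma 6 is the classical tool for bounding the log-loss of Laplace's estimator. The dyadic groups follow the divide-and-conquer schedules of on-line multiplication (van der Hoeven 2002). Our contribution is to combine these within Earley completion, so that the cost of smoothing is charged to the few wide completions of each derivation.

### 6.3 Other related work

Pasti *et al.* (2026) reduce prefix parsing to ordinary parsing. This makes Valiant's algorithm available for prefix probabilities. It is exact and asymptotically faster than ours when the whole input is known, but it does not supply each prediction before the next word arrives.

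Kociumaka & Saha (2014) approximate the log-probability of the best parse within a relative error, in subcubic time. Saha (2017) thins out the split points of the parsing recurrence to approximate language edit distance. Both methods are off-line, and at a fixed accuracy setting their error bounds grow with the length of the string.

Inaba (2026) parses uniformly random strings in expected time $O(l^{3/2})$ for any fixed unambiguous grammar. Our Theorem 1 concerns prediction, and allows any degree of ambiguity and any input.

## 7 Conclusions

Forward probabilities support a form of on-line pruning with a worst-case guarantee. For an admissible grammar, sampling the wide completions and adding one to each count reduces the work on the $i$th word from $O(i^2)$ to $\tilde O(i^{3/2})$. The expected regret on any fixed string stays below a chosen constant. On strings drawn from the grammar, the same chart gives accurate prefix probabilities and, for consistent grammars, approximate posterior parses.

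The gap between the exponents $2$ and $5/2$ remains open. We have counted exact arithmetic operations throughout, and have not studied rounding errors or practical running times.

## A Appendix: Proof of the Lower Bound

**The conjecture.** We use the following case of Conjecture 1 of Kühnemann *et al.* (2025). Let $D=\lceil\log_2N\rceil^2$, and define $p$ by $(1-p^2)^D=N^{-4}$.

A *null* instance consists of two lists of $N$ vectors in $\{0,1\}^D$, whose bits are independent and equal to 1 with probability $p$. In a *planted* instance, one vector is chosen uniformly from each list. The coordinates of this pair are instead drawn independently from the distribution
$$\pi(1,1)=0,\qquad\pi(0,1)=\pi(1,0)=p,\qquad\pi(0,0)=1-2p .$$
The conjecture states that, for every $c>0$, no algorithm running in time $O(N^{2-c})$ identifies both kinds of instance with a constant success probability above $1/2$.

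**The reduction.** Suppose an algorithm as in Theorem 4 exists, where we may take $c<1$. Given an instance, form $x$ by writing the first list, then one fresh bit that is 1 with probability $p$, and then the second list with each vector reversed. Its length is $l=2ND+1$. Let $P_0(x)$ be its probability in the null case, where all bits are independent.

Use the following admissible grammar, with $a,b$ ranging over $\{0,1\}$, $p_1=p$ and $p_0=1-p$.

$$\begin{aligned}
S&\to BS\quad[1-1/l] &\qquad S&\to UV\quad[1/l]\\
U&\to aUb\quad[(1-1/D)\,\pi(a,b)] & U&\to aVb\quad[\pi(a,b)/D]\\
V&\to BV\quad[1-1/l] & V&\to a\quad[p_a/l]\\
B&\to a\quad[p_a]
\end{aligned}$$

Answer "planted" if $Q(x)\ge10P_0(x)$.

**Null instances.** By (a), $Q(x)/P_0(x)$ has expectation at most 1. The answer is wrong with probability at most $1/10$.

**Planted instances.** Let $\lambda$ be the probability of the planted pair under $\pi$, divided by its probability under independent bits. The pair is always orthogonal, and orthogonal pairs have total null probability $N^{-4}$. Hence $\lambda<N^3$ with probability at most $N^3\cdot N^{-4}=1/N$.

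Consider the derivations in which $U$ generates the planted pair around the bits between them, and the final $V$ begins with the rest of $x$. They contribute

- two factors $1/l$ and at most $l$ factors $1-1/l$;
- one factor $1/D$ and $D-1$ factors $1-1/D$;
- bit probabilities whose product is $\lambda P_0(x)$.

Therefore $P(x)\ge\lambda P_0(x)/(16l^2D)$. By (b), with probability at least $9/10-1/N$,
$$\frac{Q(x)}{P_0(x)}\ge\frac{N^3}{16\,l^{5/2}D}=N^{1/2-o(1)},$$
which exceeds 10 for large $N$.

Rounding the rule probabilities to $O(\log N)$ bits changes these estimates by a factor $1+o(1)$, so exact real parameters are not needed. The test runs in time $N^{2-c+o(1)}$, contradicting the conjecture. ∎
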